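\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ab}{\mathbf a}\newcommand{\ub}{\mathbf u}\newcommand{\zb}{\mathbf z}
\newcommand{\hb}{\mathbf h}\newcommand{\fb}{\mathbf f}\newcommand{\gb}{\mathbf g}
\newcommand{\yb}{\mathbf y}\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bS}{\boldsymbol\Sigma}\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb E}\newcommand{\cR}{\mathcal R}\newcommand{\cD}{\mathcal D}
\newcommand{\OF}{WeightedOFUL$^+$}\newcommand{\SV}{SAVE$^+$}
\newcommand{\Reg}{\mathrm{Regret}}\DeclareMathOperator{\avg}{avg}

\title{The Exact Regret of Restarted Variance-Aware Optimism\\ in Non-stationary Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
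\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ (2024) proposed Restarted \OF{} and Restarted \SV{} for $d$-dimensional linear bandits with horizon $K$, variation budget $B$ and total variance $V$. Their regret bounds exceed the known lower bound by polynomial factors. We show that the excess belongs to the algorithms. Up to logarithmic factors, and until it reaches $K$, their worst-case regret under the best tuning is
\[
d^{5/8}(BV)^{1/4}K^{1/2}+d^{1/2}B^{1/3}K^{2/3}
\quad\text{and}\quad
d^{7/10}B^{1/5}(VK)^{2/5}+d^{1/2}B^{1/3}K^{2/3},
\]
respectively. So every exponent of $d$ in the original bounds can be lowered, and no exponent of $B$, $V$ or $K$ can. The lower bounds use oblivious instances with at most two arms per round, and they survive any bandit-over-bandit tuning. They do need the arm set to change. On a fixed arm set, we prove that the unmodified Restarted \SV{} has regret $\tilde O(d^{5/6}(BVK)^{1/3}+d^{3/4}\sqrt{BK})$, which is minimax optimal in $B$, $V$ and $K$.
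\end{abstract}

\section{Introduction}
A standard way to handle drift in a linear bandit is to run an optimistic least-squares algorithm and erase its memory every $w$ rounds. Wang et al.\ \cite{W24} applied this idea to two algorithms that exploit small noise. Restarted \OF{} observes the variance of each reward, while Restarted \SV{} estimates the variance from its residuals. Table~\ref{tab} lists their guarantees.

These guarantees are far from the lower bound $\tilde\Omega((BVK)^{1/3}+\sqrt{BK})$ of \cite{WHL16}, and \cite{W24} leaves the gap open. For constant $B$ and no noise, the gap is between $K^{2/3}$ and $K^{1/2}$. For $V=K$ it is between $K^{3/4}$ or $K^{4/5}$ and $K^{2/3}$. The analysis charges the largest possible estimation bias in every round, so one might expect it to be loose. This leads to the question:
\begin{center}\emph{How far can a better analysis, or a better tuning, improve these algorithms' regret?}\end{center}
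We answer it up to logarithmic factors.
\begin{itemize}
\item We prove lower bounds on the actual regret of both algorithms (Theorem~\ref{thm:low}). They match the bounds of \cite{W24} in $B$, $V$ and $K$. They hold even if an arbitrary meta-learner retunes all parameters between blocks of rounds, so they also cover the third algorithm of \cite{W24}, Restarted \SV-BOB.
\item We sharpen the upper bounds so that they match in $d$ as well (Theorem~\ref{thm:up}).
\item We show that the obstruction disappears on a fixed arm set (Theorem~\ref{thm:fix}). There Restarted \SV{} attains the lower bound of \cite{WHL16} for every fixed $d$. At $V=K$, the same algorithm thus has exponent $4/5$ with varying arms and $2/3$ with fixed arms.
\end{itemize}
The lower bound rests on a cheap trap. Two nearly parallel arms are offered one after the other, and a tiny shift of the parameter makes both pay zero. Least squares concludes that their normalized difference is worthless, although it is an excellent arm. A wide bonus protects against the trap, but it is costly in noisy rounds. \SV{} is especially exposed, because its bonus shrinks whenever the noise pauses.

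\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, $\|\ab\|_{\bS}^2=\ab^\top\bS\ab$ and $\iota=\log K$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\iota$. Positive constants $c,C$ may change from line to line. They depend only on the constant $C_0$ of Section~\ref{sec:set}.

\begin{table}[t]\centering\small
\begin{tabular}{llll}\toprule
Algorithm&Arm sets&Worst-case regret&Source\\\midrule
Restarted&varying&$\tilde O(d^{7/8}(BV)^{1/4}K^{1/2}+d^{5/6}B^{1/3}K^{2/3})$&\cite{W24}\\
\OF&varying&$\tilde\Theta(d^{5/8}(BV)^{1/4}K^{1/2}+d^{1/2}B^{1/3}K^{2/3})$&Thms.~\ref{thm:low}, \ref{thm:up}\\\midrule
Restarted&varying&$\tilde O(d^{4/5}B^{1/5}(VK)^{2/5}+d^{2/3}B^{1/3}K^{2/3})$&\cite{W24}\\
\SV&varying&$\tilde\Theta(d^{7/10}B^{1/5}(VK)^{2/5}+d^{1/2}B^{1/3}K^{2/3})$&Thms.~\ref{thm:low}, \ref{thm:up}\\
&fixed&$\tilde O(d^{5/6}(BVK)^{1/3}+d^{3/4}\sqrt{BK})$&Thm.~\ref{thm:fix}\\\midrule
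Any&fixed&$\tilde\Omega((BVK)^{1/3}+\sqrt{BK})$&\cite{WHL16}\\\bottomrule
\end{tabular}
\caption{Regret after tuning. All rates are capped at $K$. The last row concerns unobserved variances.}\label{tab}
\end{table}

\section{Related Work}
\subsection{Non-stationary Linear Bandits}
Sliding windows, discounting and restarts were first claimed to give regret of order $B^{1/3}K^{2/3}$ \cite{CSZ19,RVC19,ZZJZ20}. The shared bias estimate was wrong, and its repair gives $d^{7/8}B^{1/4}K^{3/4}$ \cite{TV20,ZZ21}. The counterexample of \cite{ZZ21} refutes that estimate, but it does not bound regret from below. For discounting, \cite{WZZ23} reduced the dimension factor to $d^{3/4}$, and we borrow their regularizer $\lambda=d$.

Other designs attain $B^{1/3}K^{2/3}$. MASTER \cite{WL21} does so on fixed arm sets, using randomized schedules and tests. Hu et al.\ \cite{H26} obtain $\tilde O(d^{5/6}B^{1/3}K^{2/3}+d\sqrt K)$ on varying arm sets by aggregating misspecification-robust learners. Our lower bounds therefore separate the algorithms of \cite{W24} from what is achievable. For multi-armed bandits, Zhang \cite{Z26} determines the variance-dependent minimax rate up to a logarithm. We know of no earlier lower bound specific to the algorithms studied here.

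\subsection{Heteroscedastic and Misspecified Linear Bandits}
The two base algorithms come from \cite{ZG22,Z23}, and their stationary rate $d\sqrt V$ is optimal up to logarithms \cite{HG25}. The closest precedent for our trap is the example in \cite{LSW20} showing that unmodified LinUCB can fail in a misspecified contextual bandit. Our errors must instead come from a short parameter path, and they must defeat all window lengths, weights and layers. Our upper bounds treat drift as misspecification, as in \cite{H26}, and use the projection inequality of \cite{ZLKB20}. On fixed arm sets we compare the current optimistic value with the values of past arms. MASTER makes related comparisons in its tests, whereas ours occurs only in the proof.

\section{Problem Setting}\label{sec:set}
We use the model of \cite{W24} with all norm bounds equal to one. In round $k$ the learner sees a compact subset $\cD_k$ of the unit ball of $\mathbb R^d$, plays $\ab_k\in\cD_k$, and receives $r_k=\la\ab_k,\bt_k\ra+\epsilon_k$. The parameters are fixed in advance, with $\|\bt_k\|_2\le1$. Given the past and $\ab_k$, the noise $\epsilon_k\in[-1,1]$ has mean zero and variance $\sigma_k^2$. The budgets and the regret are
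\[
\sum_{k<K}\|\bt_{k+1}-\bt_k\|_2\le B,\qquad \sum_{k\le K}\sigma_k^2\le V,\qquad
\Reg(K)=\sum_{k\le K}\max_{\ab\in\cD_k}\la\ab-\ab_k,\bt_k\ra .
\]
We assume $5\le d\le K$, $1\le B\le K$ and $0\le V\le K$, and put $\sigma=\sqrt{V/K}$.

Both algorithms start afresh in each \emph{window} of $w$ rounds and keep one or more \emph{regressions}. A regression has a set $\Psi$ of past rounds of the window, weights $\omega_s$, a regularizer $\lambda$ and a radius $\beta\ge\sqrt\lambda$. It defines
\[
\bS=\lambda\mathbf I+\sum_{s\in\Psi}\omega_s\ab_s\ab_s^\top,\qquad
\hat\bt=\bS^{-1}\sum_{s\in\Psi}\omega_sr_s\ab_s,\qquad W=\sum_{s\in\Psi}\omega_s .
\]
The \emph{bonus} of $\ab$ is $\beta\|\ab\|_{\bS^{-1}}$, and its \emph{score} is $\la\ab,\hat\bt\ra$ plus the bonus. Let $U_k(\ab)$ be the smallest score of $\ab$ over the regressions. The algorithm plays a maximizer of $U_k$.

\paragraph{Restarted \OF} There is one regression. Round $k$ enters it with weight $\omega_k=1/\max\{\sigma_k^2,\alpha^2,\gamma^2\|\ab_k\|_{\bS^{-1}}\}$. The radius is initially $\sqrt\lambda$. After $t\ge1$ rounds of the window it is
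\[
\beta=12\sqrt{d\chi_t\log\Big(1+\frac t{\alpha^2d\lambda}\Big)}+\frac{30\chi_t}{\gamma^2}+\sqrt\lambda,
\qquad \chi_t=\log\frac{32(\log_+(\gamma^2/\alpha)+1)t^2}{\delta}.
\]

\paragraph{Restarted \SV} There are $L=\max\{1,\lceil\log_2(1/\alpha)\rceil\}$ regressions, called layers. Layer $\ell$ has $\lambda=4^{-\ell}$. Round $k$ enters the first layer, if any, in which $\|\ab_k\|_{\bS^{-1}}\ge2^{-\ell}$. Its weight is $\omega_k=4^{-\ell}/\|\ab_k\|^2_{\bS^{-1}}\le1$. An empty layer has radius $2^{1-\ell}$, and a nonempty one has
\[
\beta=2^{-\ell}\Big(16\sqrt{(8\hat v+6\chi'+4^{2-\ell})\chi}+6\chi+1\Big),\qquad
\chi=\log\frac{4w^2L}\delta,\quad \chi'=\log\frac{4(w+1)^2L}\delta .
\]
Call the layer \emph{deep} if $2^\ell\ge64\sqrt{\chi'}$. In a deep layer $\hat v=\sum_{s\in\Psi}\omega_s(r_s-\la\ab_s,\hat\bt\ra)^2$. In the other layers $\hat v=|\Psi|$.

We have added the positive part in $\chi_t$ and the maximum in $L$ so that every tuning is defined. We also give the first window $w$ rounds, where \cite{W24} gives it $w-1$.

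\paragraph{Tuning} Fix any constant $C_0\ge30$. A tuning is \emph{admissible} if $w,\alpha,\gamma,\lambda,\delta\in[K^{-C_0},K^{C_0}]$ and $\delta\le1/K$. Then $\chi_t,\chi,\chi'\in[\iota,C\iota]$.

A \emph{block-tuned} version of an algorithm cuts the horizon into blocks of a fixed length $H\le K$. Before each block, an arbitrary randomized rule picks an admissible tuning from all past observations. The restarted algorithm then runs from scratch on that block. The case $H=K$ is a fixed tuning, and bandit-over-bandit \cite{CSZ19,W24} is another special case.

\section{Non-stationary Linear Bandit with Varying Arm Sets}
We first build the two kinds of block used in the lower bound. Let $m=\lfloor(d-2)/3\rfloor\ge d/7$, and take orthonormal vectors $\zb,\gb,\hb_1,\dots,\hb_m,\fb_1,\dots,\fb_{2m}$. For $b\in(0,1]$ define
\[
\ub_i=\frac{\gb+b\fb_i}2,\qquad
\ab^\circ=\frac1{\sqrt{2m}}\sum_{i=1}^m(\fb_i-\fb_{m+i}),\qquad
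\bt^\pm=\frac\zb4+\frac{\ab^\circ}2\pm\frac{b\,\gb}{2\sqrt{2m}} .
\]
All these vectors lie in the unit ball. We have $\la\ub_i,\bt^-\ra=0$ for $i\le m$ and $\la\ub_i,\bt^+\ra=0$ for $i>m$. The parameter is $\bt^+$ unless stated otherwise. An \emph{idle} round offers $\{\zb\}$ and has no noise.

\paragraph{Noisy blocks} For a gap parameter $\Delta$, the arm sets cycle through $\{\hb_1,\Delta\zb\},\dots,\{\hb_m,\Delta\zb\},\{\zb\}$. The noises are independent and uniform on $\{\pm\sigma\}$. Playing $\hb_i$ costs regret $\Delta/4$.

\paragraph{Trap blocks} These consist of idle rounds and traps. A \emph{trap of scale $n$} has $4mn$ noiseless rounds, in three phases.
\begin{enumerate}
\item Under $\bt^-$, offer each singleton $\{\ub_i\}$ with $i\le m$ for $n$ rounds.
\item Under $\bt^+$, offer each singleton $\{\ub_i\}$ with $i>m$ for $n$ rounds.
\item Under $\bt^+$, offer $\{\ab^\circ,\zb\}$ for $2mn$ rounds. Playing $\zb$ costs regret $1/4$.
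\end{enumerate}
A trap uses at most $b\sqrt{2/m}$ of the variation budget.

Two numbers decide which block hurts a given tuning. Put $\nu=\min\{w,H\}/m$ and $\bar\beta=\sqrt d+\gamma^{-2}+\sqrt\lambda$, and define
\begin{align*}
\text{\OF:}&&\rho&=\bar\beta\max\{\alpha/\sqrt\nu,\ \gamma^2/\nu\},&\rho_\sigma&=\max\{\rho,\ \sigma\sqrt{m/\nu}\},\\
\text{\SV:}&&\rho&=\max\{4^{-L},\ 1/\nu\},&\rho_\sigma&=\max\{\rho,\ \sigma\sqrt{m\rho}\}.
\end{align*}
They measure how small the bonus becomes within a window, without and with noise. In both cases $\rho\ge1/\nu$.

\begin{lemma}\label{lem:noisy}
If $16\Delta\le\min\{1,\rho_\sigma\}$, the expected regret on a noisy block is at least $\Delta H/16$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:noisy}.\end{proof}

\begin{lemma}\label{lem:trap}
There is a constant $C_1$ with the following property. Suppose that $C_1\iota^2\rho\le b\le1$ and $n\ge\nu/32$. If a window consists of one complete trap of scale $n$ and idle rounds, the algorithm plays $\zb$ throughout the third phase.
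\end{lemma}
\begin{proof}See Appendix~\ref{app:trap}.\end{proof}

Mixing the two kinds of block at random gives our main result. Define
\begin{equation}\label{eq:R}
\cR=\begin{cases}
\min\{K,\ d^{5/8}(BV)^{1/4}K^{1/2}+d^{1/2}B^{1/3}K^{2/3}\}&\text{for Restarted \OF},\\
\min\{K,\ d^{7/10}B^{1/5}(VK)^{2/5}+d^{1/2}B^{1/3}K^{2/3}\}&\text{for Restarted \SV}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:low}
For every block-tuned version of either algorithm, some instance within the budgets $B,V$ has
\[\EE[\Reg(K)]\ge c\,\cR/\log^3K .\]
Its arm sets, parameters and variances are fixed in advance, and each arm set has at most two elements.
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

The matching upper bound uses $\delta=K^{-30}$ and the tuning
\begin{equation}\label{eq:tune}
w=\min\Big\{K,\Big\lceil\frac{dK}{\cR}+\frac{d^2VK}{\cR^2}\Big\rceil\Big\},\qquad
\begin{cases}\lambda=d,\ \gamma^2=d^{-1/2},\ \alpha^2=\sigma^2+1/w&\text{for \OF},\\
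\alpha^2=d/w&\text{for \SV}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:up}
With this tuning, each algorithm has $\EE[\Reg(K)]=\tilde O(\cR)$ on every instance within the budgets.
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

\begin{remark}
The two terms of the bound in \cite{W24} can thus be reduced by exactly $d^{1/4}$ and $d^{1/3}$ for \OF, and by $d^{1/10}$ and $d^{1/6}$ for \SV. At $V=K$, the $K^{4/5}$ regret of Restarted \SV{} is polynomially worse than the $K^{3/4}$ guarantee of restarts that ignore the variance \cite{ZZ21}.
\end{remark}

\begin{remark}
The overhead $d^{1/5}K^{7/10}$ derived in \cite{W24} for Restarted \SV-BOB is also real. That algorithm has $H=\lceil(dK)^{2/5}\rceil$, and its Exp3 learner draws each candidate with probability $\tilde\Omega(\sqrt{H/K})$. One candidate has $L=1$, hence $\rho\ge1/4$. Make every block noisy with $\Delta=1/64$. Lemma~\ref{lem:noisy} then gives regret $\tilde\Omega(\sqrt{HK})$ with no drift at all.
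\end{remark}

\section{Non-stationary Linear Bandit with a Fixed Arm Set}
A trap withholds $\ab^\circ$ until the regression has been misled. We next show that changing the arm set is essential.

\begin{theorem}\label{thm:fix}
Suppose that $\cD_k$ does not depend on $k$. Use the tuning \eqref{eq:tune} with
\[\cR=\min\{K,\ d^{5/6}(BVK)^{1/3}+d^{3/4}\sqrt{BK}\}.\]
Then Restarted \SV{} has $\EE[\Reg(K)]=\tilde O(\cR)$. The same holds for Restarted \OF{} if $\sigma_k^2\le V/K$ for all $k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

\begin{remark}
The proof does not need the optimal arm to be estimated well. Even a biased regression is accurate on average over its own samples, and those arms remain available. So the largest index cannot fall much below a weighted average of its earlier values, and such averages decline only logarithmically.
\end{remark}

\section{Conclusion and Future Work}
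We determined the worst-case regret of Restarted \OF{} and Restarted \SV{} in all four parameters, up to logarithms. With varying arm sets, closing the gap left in \cite{W24} requires a different algorithm. With a fixed arm set, retuning \SV{} closes it in $B$, $V$ and $K$. We have not settled the dependence on $d$ in Theorem~\ref{thm:fix}, or whether its extra assumption for \OF{} is needed. Our lower bound also leaves out restart rules that react to data inside a block.

\appendix
\section{Proof of Lemma \ref{lem:noisy}}\label{app:noisy}
Consider the hypothetical run that plays $\hb_i$ whenever it is offered. Its weights are deterministic and its matrices are diagonal in our basis. Fix a regression. For one of the arms $\hb_1,\dots,\hb_m,\zb$, let $p=\sum\omega_s$ and $Z=\sum\omega_s\epsilon_s$, summed over that arm's samples, and let $S=\lambda+p$. The weight $p$ is a nondecreasing function of the number of plays of the arm in the window, and this function is the same for all $m+1$ arms.

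Each round changes at most one sum $Z$. By Hoeffding's inequality, with probability at least $1-2K^{-3}\ge1/2$, all these sums satisfy
\begin{equation}\label{eq:hoef}Z^2\le8\iota\sigma^2\textstyle\sum\omega_s^2\end{equation}
at all times. Assume this event.

Suppose $\hb_i$ is offered after $n$ earlier plays in the window. Then $t\ge nm$ rounds have elapsed, so $n\le\nu$. Every other arm of the cycle has been played at least $n$ times. Let $p,S,Z$ refer to $\hb_i$. Its estimate is $Z/S$ and its bonus is $\varphi=\beta/\sqrt S$. We claim that in every regression
\begin{equation}\label{eq:claim}|Z|/S\le\varphi/2,\qquad\varphi\ge\tfrac12\min\{1,\rho_\sigma\}\ge8\Delta .\end{equation}
Given the claim, the score of $\hb_i$ is at least $\varphi/2$. The score of $\Delta\zb$ is at most $\Delta(5/4+\varphi)<\varphi/2$, since $\Delta\le1/16$. By induction the real run equals the hypothetical one. It loses $\Delta/4$ in at least $H/2$ rounds, which proves the lemma. It remains to prove \eqref{eq:claim}.

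\paragraph{\OF} Since $p\le n/\alpha^2$, concavity gives
\[d\log\Big(1+\frac t{\alpha^2d\lambda}\Big)\ge d\log\Big(1+\frac{mp}{d\lambda}\Big)\ge m\log\Big(1+\frac p\lambda\Big)\ge\frac{mp}S .\]
Thus $\varphi\ge12\sqrt{m\iota p}/S$. As $\sigma^2\omega_s\le1$, \eqref{eq:hoef} gives $|Z|\le\sqrt{8\iota p}$, which proves the first inequality.

If $p\le\lambda$, then $\varphi\ge1/\sqrt2$. If $p>\lambda$, the display gives $\beta\ge\bar\beta$. In this case $S\le2p$, and the definition of the weights gives $p\le n/\max\{\sigma,\alpha\}^2$ and $p\le n\sqrt S/\gamma^2$. Hence
\[\varphi\ge\bar\beta\max\Big\{\frac{\max\{\sigma,\alpha\}}{\sqrt{2n}},\frac{\gamma^2}{2n}\Big\}\ge\frac{\rho_\sigma}2 .\]

\paragraph{\SV} In an empty layer $Z=0$ and $\varphi=2$. Consider a nonempty layer $\ell$. A sample of $\hb_i$ enters only when $S\le4^\ell$, and it multiplies $S$ by $1+4^{-\ell}$. So $S\le2\cdot4^\ell$ and $\sum\omega_s^2\le4^{-\ell}Sp$. By \eqref{eq:hoef},
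\begin{equation}\label{eq:Z}Z^2\le8\iota\sigma^24^{-\ell}Sp,\qquad |Z|/S\le\sigma2^{-\ell}\sqrt{8\iota}.\end{equation}
If $p\le\lambda$, then $\varphi\ge6\iota/\sqrt2$ and \eqref{eq:claim} follows.

Let $p>\lambda$. Then $(1+4^{-\ell})^\nu\ge2$, so $4^{-\ell}\ge\rho/2$. Every $\hb_j$ has weight $p_j\ge p$, and therefore $S_j\le2p_j$. In a deep layer, its samples contribute to $\hat v$ at least
\[\min_{y\in\mathbb R}\sum\omega_s(\epsilon_s-y)^2=\sigma^2p_j-Z_j^2/p_j\ge\sigma^2p_j(1-16\iota4^{-\ell})\ge\sigma^2p/2 .\]
In any other layer $\hat v=|\Psi|\ge mp$. In both cases $\hat v\ge m\sigma^2S/4$, so $\varphi\ge16\sigma2^{-\ell}\sqrt{2m\iota}$. This is at least $2|Z|/S$ by \eqref{eq:Z}, and at least $\sigma\sqrt{m\rho}$. Finally $\varphi\ge6\cdot2^{-\ell}/\sqrt{2\cdot4^\ell}\ge\rho$. \qed

\section{Proof of Lemma \ref{lem:trap}}\label{app:trap}
Consider a round of the third phase, and suppose inductively that $\ab^\circ$ has not been played in this window. All samples are then $\zb$, with reward $1/4$, or some $\ub_i$, with reward zero. Since $\zb\perp\ub_i$, every regression has $\hat\bt=\frac p{4(\lambda+p)}\zb$, where $p$ is the total weight of $\zb$. As $\beta\ge\sqrt\lambda$, every score of $\zb$ is at least $1/4$. Every score of $\ab^\circ$ equals its bonus.

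Let $p_i$ be the total weight of $\ub_i$ and let $p_*=\min_ip_i$. We have $\ab^\circ=\frac2{b\sqrt{2m}}\sum_{i\le m}(\ub_i-\ub_{m+i})$. For every $\yb$, Cauchy--Schwarz gives
\[\la\ab^\circ,\yb\ra^2\le\frac4{b^2}\sum_{i\le2m}\la\ub_i,\yb\ra^2\le\frac{4\|\yb\|_{\bS}^2}{b^2p_*}.\]
So the bonus of $\ab^\circ$ is at most $2\beta/(b\sqrt{p_*})$. It suffices to find one regression with
\begin{equation}\label{eq:goal}\beta/\sqrt{p_*}\le C\iota^2\rho,\end{equation}
where $C$ does not depend on $C_1$. Then $U_k(\ab^\circ)\le2C/C_1<1/4$ for large $C_1$. Note that $n\ge1/(32\rho)\ge C_1\iota^2/32$.

\paragraph{\OF} Follow $y=\gamma^4(\lambda+p_i)$ through the $n$ plays of $\ub_i$. We always have $\|\ub_i\|^2_{\bS^{-1}}\le1/(\lambda+p_i)$. So each play has weight either $\alpha^{-2}$ or at least $\sqrt y/\gamma^4$. If half of the plays are of the first kind, then $p_i\ge n/(2\alpha^2)$.

A play of the second kind raises $y$ by at least $\sqrt y$. This at least doubles $y$ when $y\le1$, and raises $\sqrt y$ by at least $1/3$ when $y\ge1$. Initially $y\ge K^{-5C_0}$, so $y\ge1$ after $C\iota\le n/4$ such plays. The $j$-th one after that has weight at least $j/(3\gamma^4)$. In either case $p_i\ge c\min\{n/\alpha^2,n^2/\gamma^4\}$. Admissibility gives $\beta\le C\iota\bar\beta$, and \eqref{eq:goal} follows.

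\paragraph{\SV} In layer $j$, the quantity $\|\ub_i\|^2_{\bS^{-1}}$ starts at most $4^j$ and never increases. By the Sherman--Morrison formula, it is divided by $1+4^{-j}$ whenever $\ub_i$ enters the layer. Entry requires it to be at least $4^{-j}$, so $\ub_i$ enters layer $j$ at most $7j4^j$ times.

Let $\ell\le L$ be the largest layer with $10\ell4^\ell\le n$. Since $\sum_{j\le\ell}7j4^j<n$, some play of each $\ub_i$ passes layer $\ell$. Thus $\|\ub_i\|^2_{\bS^{-1}}<4^{-\ell}$ in that layer. Maximality of $\ell$ gives $4^{-\ell}\le C\iota\rho\le Cb/(C_1\iota)$. For large $C_1$, the layer is therefore deep and $4^{-\ell}\le b/4$. Now
\[\frac{b^2}4=\la\ub_i,\fb_i\ra^2\le\|\ub_i\|_{\bS^{-1}}^2\|\fb_i\|_{\bS}^2\le4^{-\ell}\Big(4^{-\ell}+\frac{p_ib^2}4\Big),\]
so $p_i\ge4^\ell/2$. The vector $\zb/4$ fits all samples exactly, and $\hat\bt$ minimizes the ridge objective. Hence $\hat v\le\lambda/16$ and $\beta\le C\iota2^{-\ell}$. We conclude that $\beta/\sqrt{p_*}\le C\iota4^{-\ell}\le C\iota^2\rho$. \qed

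\section{Proof of Theorem \ref{thm:low}}\label{app:low}
\paragraph{Parameters} For a large constant $C_2$, put
\[
\Delta=\frac{\cR}{C_2\iota^2K},\qquad
\nu_0=\max\Big\{\frac1{16\Delta},\frac{m\sigma^2}{(16\Delta)^2}\Big\},\qquad
\rho_0=\begin{cases}16\Delta&\text{for \OF},\\1/\nu_0&\text{for \SV}.\end{cases}
\]
Let $b=C_1\iota^2\rho_0$ and $M=\lceil1/\Delta\rceil$. For large $C_2$ we have $b\le1/8$, $\Delta\le1/16$ and $\nu_0\ge32$. The definition of $\rho_\sigma$ and the inequality $\rho\ge1/\nu$ show that every tuning satisfies
\begin{equation}\label{eq:dich}\rho_\sigma\ge16\Delta\qquad\text{or}\qquad(\rho<\rho_0\ \text{ and }\ \nu>\nu_0).\end{equation}

\paragraph{A random instance} An incomplete last block is idle. So is any block whose predecessors have used more than $B/2$ of the budget. Every other block is drawn with fresh randomness, as follows.

With probability $1/2$ it is noisy. Otherwise draw $n$ uniformly from the powers of two in $[1,K]$, and $J$ uniformly from $[M]$. If $n\le\nu_0/32$, the block is idle. If not, cut it into periods of length $P=4mn$. The complete periods with index congruent to $J$ modulo $M$ are traps, and all other rounds are idle.

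\paragraph{Budgets} The total variance is at most $K\sigma^2=V$. Traps have length $P>m\nu_0/8$. So the expected total variation is at most
\[F=\frac KM\cdot\frac8{m\nu_0}\cdot b\sqrt{\frac2m}\le\frac{C\iota^2K\Delta\rho_0}{d^{3/2}\nu_0},\]
and a single block never uses more than $F+1/4$.

Let $\Delta_1=d^{1/2}(B/K)^{1/3}$. For \OF{} let $q=4$ and $\Delta_2^4=d^{5/2}B\sigma^2/K$. For \SV{} let $q=5$ and $\Delta_2^5=d^{7/2}B\sigma^4/K$. Then $\cR=K\min\{1,\Delta_1+\Delta_2\}$. Substituting each of the two lower bounds on $\nu_0$ gives
\[F\le C\iota^2B\min\{(\Delta/\Delta_1)^3,(\Delta/\Delta_2)^q\}.\]
Since $\Delta\le2\max\{\Delta_1,\Delta_2\}/(C_2\iota^2)$, we get $F\le B/4$ for large $C_2$. Thus every realization has variation at most $B/2+F+1/4\le B$. By Markov's inequality, each complete block is freshly drawn with probability at least $1/2$.

\paragraph{Regret} Consider a freshly drawn block, and condition on the past and on the chosen tuning. The draw is independent of both. In the first case of \eqref{eq:dich}, Lemma~\ref{lem:noisy} gives expected regret at least $\Delta H/32$.

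In the second case, with probability at least $c/\iota$ we draw a trap block with $\nu/32<n\le\nu/16$. The window length $m\nu$ then lies in $[4P,8P)$. As $M\ge16$, each window meets at most one trap. Complete windows cover at least $H/2$ rounds, so the periods contained in them cover at least $H/4$ rounds. Each such period is a trap with probability $1/M$, and it then costs $P/8$ by Lemma~\ref{lem:trap}. The expected regret is therefore at least $c\Delta H/\iota$.

Complete blocks cover at least $K/2$ rounds, so the expected total regret is at least $cK\Delta/\iota\ge c\cR/\iota^3$. The draws do not depend on the learner. Hence some fixed realization of them attains this bound. \qed

\section{Proofs of Theorems \ref{thm:up} and \ref{thm:fix}}\label{app:up}
Regret is at most $2K$, so assume $\cR<K$. The tuning gives $d\le w\le K$, and $w/d\le4^L\le4w/d$ for \SV.

Fix a window. Let $\bt$ be its first parameter, $D$ its total variation, and $\mu(\ab)=\la\ab,\bt\ra$. Then $r_s=\mu(\ab_s)+\zeta_s+\epsilon_s$ with $|\zeta_s|\le D$. Put $G=D\sqrt{d\iota}$. A subscript $k$ on a regression refers to the start of round $k$, and $x_s=\|\ab_s\|_{\bS_s^{-1}}$.

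In \SV, $\omega_sx_s^2=4^{-\ell}$. In \OF, $\omega_sx_s\le\sqrt d$, $x_s\le d^{-1/2}$ and $W\le w/\alpha^2\le w^2$. In both cases $\omega_sx_s^2\le1$. Each sample multiplies $\det\bS$ by $1+\omega_sx_s^2$, so the usual potential argument \cite{APS11} gives
\begin{equation}\label{eq:pot}
\sum_{s\in\Psi}\omega_sx_s^2\le2d\log\Big(1+\frac W{d\lambda}\Big)\le Cd\iota,
\qquad\text{and in layer $\ell$,}\quad W\le|\Psi|\le Cd\iota4^\ell .
\end{equation}
We apply Lemma~\ref{lem:conc} to every regression of every window, with $\kappa=\sqrt d$ for \OF{} and $\kappa=2^{-\ell}$ for \SV. The total failure probability is at most $2K^{-2}$, which adds $O(1)$ to the expected regret. From now on we work on the success event.

\subsection{Confidence bounds under drift}
\begin{lemma}\label{lem:conf}
Every regression that is nonempty at round $k$ satisfies
\[\|\hat\bt_k-\bt\|_{\bS_k}\le\beta_k/2+3D\sqrt{W_k},\qquad \beta_s\le3\beta_k+3D\sqrt{W_k}\]
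for all rounds $s\le k$ of the window.
\end{lemma}
\begin{proof}
For all $\yb$ we have $|\sum\omega_s\zeta_s\la\ab_s,\yb\ra|\le D\sqrt W\|\yb\|_{\bS}$. So, in the notation of Lemma~\ref{lem:conc},
\[\xi:=\|\hat\bt-\bt\|_{\bS}\le\sqrt\lambda+\kappa Y+D\sqrt W .\]
For \OF, $\omega_s\sigma_s^2\le1$ and \eqref{eq:pot} give $\sum\EE_s\eta_s^2\le4\iota$. Thus $Q\le13\iota$ and $Y\le78\iota$. The radius is nondecreasing and at least $900\iota\sqrt d$, so both claims hold.

For \SV, $Q=\sum\omega_s\epsilon_s^2$ and $\xi\le2^{-\ell}(42\iota+10\sqrt{\iota Q})+D\sqrt W$. If the layer is not deep, then $Q\le\hat v$. If it is deep, the triangle inequality gives $\sqrt Q\le\sqrt{\hat v}+D\sqrt W+\xi$, and $10\sqrt\iota\,2^{-\ell}\le1/2$. In both cases
\[\xi\le2^{-\ell}(84\iota+20\sqrt{\iota\hat v})+3D\sqrt W .\]
Since $\chi\ge30\iota$, the first claim follows.

The radius can decrease only in a nonempty deep layer. There the minimum of the ridge objective is nondecreasing in time, so $\hat v_s\le\hat v_k+\lambda\|\hat\bt_k\|_2^2$. Using $16\sqrt{8\chi}\,2^{-\ell}\le1$, we get $\beta_s\le\beta_k+\sqrt\lambda\|\hat\bt_k\|_2\le\beta_k+\sqrt\lambda+\xi$. This gives the second claim.
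\end{proof}

An empty regression has $\|\hat\bt-\bt\|_{\bS}\le\beta$. Hence every regression satisfies
\begin{equation}\label{eq:score}
-3D\sqrt W\|\ab\|_{\bS^{-1}}\le\text{score}(\ab)-\mu(\ab)\le(2\beta+3D\sqrt W)\|\ab\|_{\bS^{-1}} .
\end{equation}
Call a regression \emph{broken} if $\beta<6D\sqrt W$. If it is not broken, then $\text{score}(\ab)\ge\mu(\ab)$ for all $\ab$.

The regret of round $k$ is at most $2D+o_k+\pi_k$, where
\[o_k=\min\{2,U_k(\ab_k)-\mu(\ab_k)\},\qquad \pi_k=\Big(\max_{\ab\in\cD_k}\mu(\ab)-U_k(\ab_k)\Big)_+ .\]

\subsection{Bounding $o_k$}
For \SV, let $\tilde v=\sum\epsilon_k^2$ over the window. In a deep layer, evaluating the ridge objective at $\bt$ gives $\hat v\le2\tilde v+2D^2W+1$. Hence $\beta\le C\iota2^{-\ell}(1+\sqrt{\tilde v})+D\sqrt W$.

Let $\ell_k$ be the layer that round $k$ enters, or $L+1$ if there is none. If $\ell_k-1$ is a deep layer, then \eqref{eq:pot} and \eqref{eq:score} in that layer give
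\[o_k\le C\iota(1+\sqrt{\tilde v})4^{-\ell_k}+CG .\]
Otherwise $4^{\ell_k}\le C\iota$, and the same bound follows from $o_k\le2$. At most $Cd\iota4^\ell$ rounds have $\ell_k=\ell$. This includes $\ell=L+1$, because $w\le d4^L$. Therefore
\begin{equation}\label{eq:oS}\textstyle\sum_ko_k\le\tilde O(d+d\sqrt{\tilde v}+\sqrt d\,wD).\end{equation}

For \OF, let $v=\sum\sigma_k^2$ over the window. Each round has $x_k=\gamma^2\omega_kx_k^2$ or $1/\omega_k\le\sigma_k^2+\alpha^2$. By \eqref{eq:pot}, Cauchy--Schwarz and $w\alpha^2\ge1$, we get $\sum x_k=\tilde O(\sqrt{d(v+w\alpha^2)})$. Also $\sum x_k\le w/\sqrt d$ and $\beta=\tilde O(\sqrt d)$. So \eqref{eq:score} gives
\begin{equation}\label{eq:oW}
\sum_ko_k\le\tilde O\Big(d\sqrt{v+w\alpha^2}+\frac{D\sqrt w}\alpha\min\Big\{\frac w{\sqrt d},\sqrt{d(v+w\alpha^2)}\Big\}\Big).
\end{equation}
If all $\sigma_k^2\le V/K$, then $v\le w\alpha^2$ and the second term is $\tilde O(\sqrt d\,wD)$.

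\subsection{Bounding $\pi_k$}
For arbitrary arm sets, apply \eqref{eq:score} to a maximizer of $\mu$. It shows that $\pi_k$ is at most the largest value of $3D\sqrt{W/\lambda}$ over the regressions. Thus
\begin{equation}\label{eq:pi}
\pi_k\le\frac{3D\sqrt w}{\alpha\sqrt d}\ \text{ for \OF},\qquad \pi_k\le CG4^L=\tilde O\Big(\frac{Dw}{\sqrt d}\Big)\ \text{ for \SV}.
\end{equation}

\begin{lemma}\label{lem:fix}
On a fixed arm set, both algorithms have $\pi_k\le C\iota^2G$.
\end{lemma}
\begin{proof}
Let $\Pi_k$ be the largest value of $\sum_{s\in\Psi}\omega_s\pi_s/W$ over the nonempty regressions at round $k$, or zero if there are none. We first show that
\begin{equation}\label{eq:rec}\pi_k\le\Pi_k+CG .\end{equation}
If no regression is broken, then $\pi_k=0$. Otherwise take the broken regression with the largest layer index (the only regression, for \OF). Let $\avg$ be the $\omega$-weighted average over its samples $s\in\Psi$. By \eqref{eq:pot} and Cauchy--Schwarz,
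\begin{equation}\label{eq:avg}D\sqrt{W_k}\,\avg x_s\le CG .\end{equation}

Consider the round-$k$ scores of a sampled arm $\ab_s$. Later layers are not broken, so they score it at least $\mu(\ab_s)$. The arm passed every earlier layer $j$, so $\|\ab_s\|_{\bS^{-1}}<2^{-j}$ there. By \eqref{eq:pot} and \eqref{eq:score}, those layers score it at least $\mu(\ab_s)-CG$. The chosen regression scores it at least $\mu(\ab_s)-3D\sqrt{W_k}\,x_s$. Since $\ab_s$ is still available, \eqref{eq:avg} yields
\[U_k(\ab_k)\ge\avg U_k(\ab_s)\ge\avg\mu(\ab_s)-CG .\]

Next look at the round in which $\ab_s$ was played. The chosen regression is broken at round $k$, so Lemma~\ref{lem:conf} gives $\beta_s\le21D\sqrt{W_k}$. By \eqref{eq:score}, $U_s(\ab_s)\le\mu(\ab_s)+45D\sqrt{W_k}\,x_s$. Using \eqref{eq:avg} again,
\[\avg\mu(\ab_s)\ge\avg U_s(\ab_s)-CG\ge\max_{\ab}\mu(\ab)-\avg\pi_s-CG .\]
The last two displays prove \eqref{eq:rec}.

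If round $k$ enters a regression, it receives the fraction $\omega_k/W_{k+1}$ of that regression's weight. So \eqref{eq:rec} gives $\Pi_{k+1}\le\Pi_k+CG\,\omega_k/W_{k+1}$. If it enters none, $\Pi_{k+1}=\Pi_k$. All weights lie in $[(4K)^{-2},K]$, so the fractions within one regression sum to at most $1+\log(16K^4)$. There are at most $C\iota$ regressions. Hence $\Pi_k\le C\iota^2G$, and \eqref{eq:rec} completes the proof.
\end{proof}

\subsection{Summing over windows}
There are at most $2K/w$ windows. Over them, $\sum D\le B$, $\sum v\le V$ and $\EE\sum\tilde v\le V$. Put $\phi=d\sqrt{\sigma^2/w+1/w^2}$, which equals $d\alpha/\sqrt w$ for \OF. Combining \eqref{eq:oS}--\eqref{eq:pi}, Lemma~\ref{lem:fix} and Cauchy--Schwarz gives $\EE[\Reg(K)]=\tilde O(K\phi+T)$, where
\[
T=\begin{cases}\sqrt d\,Bw/\phi&\text{for \OF{} in Theorem~\ref{thm:up}},\\
Bw^2/\sqrt d&\text{for \SV{} in Theorem~\ref{thm:up}},\\
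\sqrt d\,Bw&\text{in Theorem~\ref{thm:fix}}.\end{cases}
\]
Let $u=\cR/K<1$. Without its cap, $w=\lceil d/u+d^2\sigma^2/u^2\rceil$ and $\phi=\Theta(u)$. The three values of $T$ are then, up to constants,
\[
\frac{d^{3/2}B}{u^2}+\frac{d^{5/2}B\sigma^2}{u^3},\qquad
\frac{d^{3/2}B}{u^2}+\frac{d^{7/2}B\sigma^4}{u^4},\qquad
\frac{d^{3/2}B}{u}+\frac{d^{5/2}B\sigma^2}{u^2}.
\]
Each is $O(Ku)$ by the corresponding definition of $\cR$. Since $T\ge cw$, the uncapped $w$ is $O(K)$, so the cap changes only constants. Both theorems follow. \qed

\section{Technical Lemma}
The following variant of the self-normalized inequalities in \cite{ZG22,Z23} uses the realized noise. Let $\EE_s$ denote expectation given the past and $\ab_s$.

\begin{lemma}\label{lem:conc}
Suppose that every sample of a regression satisfies $\omega_sx_s\le\kappa$. Define
\[\eta_s=\frac{\omega_sx_s\epsilon_s}\kappa,\qquad Q_k=\sum_{s\in\Psi_k}\eta_s^2,\qquad Y_k=\frac1\kappa\Big\|\sum_{s\in\Psi_k}\omega_s\epsilon_s\ab_s\Big\|_{\bS_k^{-1}} .\]
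With probability at least $1-2K^{-4}$, for all rounds $k$ of the window,
\[Y_k\le41\iota+10\sqrt{\iota Q_k},\qquad Q_k\le2\sum_{s\in\Psi_k}\EE_s\eta_s^2+5\iota .\]
\end{lemma}
\begin{proof}
Set $\eta_s=0$ for rounds outside the regression, and note that $|\eta_s|\le1$. Expanding the square and using $\bS_{s+1}\succeq\bS_s$ gives $Y_{s+1}^2\le Y_s^2+2g_s\eta_s+\eta_s^2$. Here $g_s$ is determined before $\epsilon_s$, and $|g_s|\le Y_s$. In particular $Y_k\le K$.

For an integer $y\in[40\iota,K]$, let $X_s=20\iota g_s\eta_s\mathbf 1\{Y_s\le y\}/y^2$, which lies in $[-\frac12,\frac12]$. On this interval $e^{X-X^2}\le1+X$. By Ville's inequality, with probability at least $1-K^{-5}$, we have $\sum_{s<k}X_s\le400\iota^2Q_k/y^2+5\iota$ for all $k$. At the first $k$ with $Y_k>y$, this implies
\[y^2<Q_k+40\iota Q_k+y^2/2,\qquad\text{so}\qquad y^2\le82\iota Q_k .\]
Take a union bound over $y$. Since $Q_k$ is nondecreasing, choosing the largest integer $y<Y_k$ proves the first claim.

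For the second, $e^X\le1+2X$ on $[0,1]$ shows that $\exp(Q_k-2\sum_{s<k}\EE_s\eta_s^2)$ is a supermartingale. Ville's inequality gives the claim with failure probability $K^{-5}$.
\end{proof}

\end{document}
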